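# A Short Convergence Proof for Communication-Censored ADMM

Claude

*Autonomous unpublished manuscript*

***Abstract*—Liu, Xu, Wu, Tian and Ling proved two convergence theorems for their communication-censored alternating direction method of multipliers (COCA). We give a short, self-contained proof of both. The setting is a connected undirected network, real-valued convex local costs whose sum has a minimizer, and initial dual variables that sum to zero. For every positive step size, COCA converges to a primal-dual solution if the censoring thresholds are summable. It converges linearly if the costs are strongly convex with Lipschitz gradients and the thresholds decay geometrically. Both results come from one identity, which says that an uncensored step does not increase the distance to any solution in a certain norm on the node variables. Censoring then costs one triangle inequality. The thresholds need not be monotone, and the resulting bound on the linear rate is better than the original one.**

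***Index Terms*—Consensus optimization, alternating direction method of multipliers (ADMM), communication censoring, Fejér monotonicity, linear convergence.**

## I. Introduction

We study the problem

$$\min_{\tilde x\in\mathbb R^p}\ \sum_{i=1}^n f_i(\tilde x),\tag{1}$$

in which the convex function $f_i:\mathbb R^p\to\mathbb R$ is known only to node $i$ of a connected network. Decentralized ADMM solves (1) by having every node broadcast its estimate in every round. In the censored variant COCA of Liu et al. [1], a node stays silent while its estimate remains within a threshold of its last broadcast.

The main results of [1] are convergence for summable non-increasing thresholds, and linear convergence for geometric thresholds when the costs are smooth and strongly convex. Their proofs pass to auxiliary variables on the edges and carry the censoring errors through a squared energy inequality. The resulting cross terms are controlled with tuned constants and, for the first theorem, an infinite product. The node variables are recovered at the end. We show that a different way of measuring distance makes all of these steps unnecessary.

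### A. Related Work

The analysis in [1] builds on that of uncensored ADMM by Shi et al. [2]. Censoring has since been combined with linearization [3], grouped updates [4] and compression [5], and other event-triggered primal-dual methods appear in [6], [7]. The primal part of the energy in [1], [2] is the quadratic form of the signless Laplacian. It is degenerate on bipartite graphs, including lines and stars. The linearized method of [3] gains a definite term from its proximal parameter, while [5] assumes that the graph is not bipartite.

The shortest alternative route we know uses operator splitting. COCA can be read as ADMM with an inexact primal step, so its convergence can be derived from Eckstein and Bertsekas [8, Theorem 8]. That route places the work in the equivalence of ADMM with Douglas–Rachford splitting of the dual problem and in the inexact proximal point theorem. A linear rate needs a further argument. For an edge-variable form of ADMM, Bastianello et al. obtain a local linear rate for twice differentiable strongly convex costs [9], and a global rate under a metric subregularity hypothesis [10]. Proximal point methods in degenerate metrics are treated in [11].

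We invoke none of these results, but we borrow several ideas.

- Treating an inexact step as an exact step plus an error goes back at least to Rockafellar [12]. It is used for quantized consensus ADMM in [13].
- Our limiting argument is the standard one for quasi-Fejér sequences [14], [15].
- Bounding the dual error through the optimality condition follows [2]. An analysis without edge variables, for a different ADMM, is given in [16].
- Adding a squared constraint residual to an ADMM energy is familiar from the study of enlarged dual steps [17], [18].

### B. Our Contributions and Paper Organization

The simplification comes from the norm (10) and the identity (13), which we have not found in this form in the literature. Adding the consensus residual to the usual energy turns its degenerate primal part into a degree-weighted sum of squares. The result is a true norm on the variables that the nodes store, for every connected graph, and an ADMM step still does not increase the distance to a solution.

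The proof therefore needs no edge variables, no dual splitting, no estimates of cross terms involving the errors, and no final recovery of the primal iterates. Apart from linear algebra and compactness, it uses only elementary facts about subgradients.

Section II recalls the algorithm. Section III states the two theorems and compares them with those of [1], and Section IV concludes. The complete proofs are in Appendices A and B.

## II. Algorithm Description

### A. Network and Communication Models

*Network Model:* The graph is undirected and connected, with $n\ge2$ nodes and $r$ edges. Let $W$ be its adjacency matrix and $D$ the diagonal matrix of degrees $d_{ii}\ge1$, the largest of which is $d_{\max}$. Node vectors $x_i\in\mathbb R^p$ are stacked as the rows of $X\in\mathbb R^{n\times p}$, and $f(X):=\sum_i f_i(x_i)$. We use the Frobenius inner product and write $\|X\|_P^2:=\langle X,PX\rangle$ for a positive semidefinite matrix $P$.

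Given a step size $c>0$, put

$$L:=c(D-W),\qquad Q:=c(D+W),\qquad\text{so that}\quad Q+L=2cD.\tag{2}$$

Both matrices are positive semidefinite, since $\|X\|_L^2$ and $\|X\|_Q^2$ are the sums over the edges of $c\|x_i-x_j\|^2$ and $c\|x_i+x_j\|^2$, respectively. By connectivity, $LX=0$ exactly when the rows of $X$ coincide. Hence the range of $X\mapsto LX$ is

$$\mathcal S:=\Big\{\Lambda\in\mathbb R^{n\times p}:\ \sum_i\lambda_i=0\Big\}.$$

The pseudoinverse $L^\dagger$ is positive definite on $\mathcal S$, and $LL^\dagger\Lambda=\Lambda$ for $\Lambda\in\mathcal S$.

*Communication Model:* Rounds are synchronous. Node $i$ and all its neighbors hold the same record $\hat x_i$ of the last value that $i$ broadcast.

### B. COCA: Communication-Censored ADMM

Fix thresholds $\tau_k\ge0$, any $\hat X^0$, and $\Lambda^0\in\mathcal S$. For $k\ge1$, COCA computes

$$X^k=\arg\min_X\ f(X)+\langle X,\Lambda^{k-1}-Q\hat X^{k-1}\rangle+c\langle X,DX\rangle,\tag{3}$$

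$$\hat x_i^k=\begin{cases}x_i^k,&\text{if }\|x_i^k-\hat x_i^{k-1}\|\ge\tau_k,\\ \hat x_i^{k-1},&\text{otherwise,}\end{cases}\tag{4}$$

$$\Lambda^k=\Lambda^{k-1}+L\hat X^k.\tag{5}$$

The objective in (3) is continuous and strongly convex, so $X^k$ is well defined. In [1], $\Lambda^0$ is required to lie in the column space of the signed incidence matrix $M_-$. This is the same as $\Lambda^0\in\mathcal S$, because $cM_-M_-^T=2L$. By (5), every $\Lambda^k$ lies in $\mathcal S$.

The only property of (4) that we use is that the rows of $E^k:=\hat X^k-X^k$ satisfy

$$\|e_i^k\|\le\tau_k.\tag{6}$$

### C. Connection With the Classical ADMM

Let $\mathcal H:=\mathbb R^{n\times p}\times\mathcal S$. An uncensored step is the map $T:\mathcal H\to\mathcal H$, $T(X,\Lambda)=(X^+,\Lambda^+)$. Here $X^+$ solves (3) with $(X,\Lambda)$ in place of $(\hat X^{k-1},\Lambda^{k-1})$, and $\Lambda^+:=\Lambda+LX^+$. The optimality condition for $X^+$ is $G+\Lambda-QX+2cDX^+=0$ for some $G\in\partial f(X^+)$. By (2), it can be written as

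$$G+\Lambda^+=Q(X-X^+).\tag{7}$$

Define

$$U^k:=(\hat X^k,\Lambda^k),\qquad V^k:=T(U^{k-1})=(X^k,\tilde\Lambda^k),$$

where $\tilde\Lambda^k:=\Lambda^{k-1}+LX^k$. Then COCA takes the form

$$U^k=V^k+(E^k,LE^k).\tag{8}$$

## III. Convergence and Linear Rate of Convergence

The assumptions are those of [1].

*Assumption 1 (Network connectivity):* The undirected graph is connected.

*Assumption 2 (Solution existence):* Problem (1) has a minimizer.

*Assumption 3 (Convexity):* Each $f_i:\mathbb R^p\to\mathbb R$ is convex.

*Assumption 4 (Strong convexity and Lipschitz gradients):* Each $f_i$ is differentiable, and there are $m_f,M_f>0$ such that, for all $i$ and all $x,y\in\mathbb R^p$,

$$\langle\nabla f_i(x)-\nabla f_i(y),x-y\rangle\ge m_f\|x-y\|^2,\qquad\|\nabla f_i(x)-\nabla f_i(y)\|\le M_f\|x-y\|.$$

Call $U^*=(X^*,\Lambda^*)\in\mathcal H$ an *optimal pair* if

$$LX^*=0\qquad\text{and}\qquad-\Lambda^*\in\partial f(X^*).\tag{9}$$

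This says that all rows of $X^*$ equal one point $\tilde x^*$, and that the $-\lambda_i^*$ are subgradients of the $f_i$ at $\tilde x^*$ with sum zero. Real-valued convex functions satisfy $\partial(\sum_i f_i)=\sum_i\partial f_i$ [19, Theorem 23.8]. Such a $\Lambda^*$ therefore exists exactly when $\tilde x^*$ solves (1). In particular, an optimal pair exists under Assumptions 1–3, and it is unique under Assumptions 1–4.

We equip $\mathcal H$ with the norm

$$\|(X,\Lambda)\|_{\mathcal H}^2:=\|X\|_{Q+L}^2+\|\Lambda\|_{L^\dagger}^2=2c\sum_i d_{ii}\|x_i\|^2+\langle\Lambda,L^\dagger\Lambda\rangle.\tag{10}$$

**Theorem 1:** *Suppose that Assumptions 1–3 hold, $c>0$, $\Lambda^0\in\mathcal S$, and the thresholds $\tau_k\ge0$ are summable. Then $(X^k,\Lambda^k)$ and $(\hat X^k,\Lambda^k)$ converge to the same optimal pair. In particular, all $x_i^k$ converge to a common solution of (1).*

*Proof:* See Appendix A. ■

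This contains [1, Theorem 1], which also requires the thresholds to be non-increasing. The costs may be nonsmooth, and (1) may have many solutions.

For the rate, let $q$ be the largest eigenvalue of $Q$ and $\ell$ the smallest positive eigenvalue of $L$. Set

$$K:=\max\left\{\frac{2q}{\ell},\ \frac{c\,d_{\max}}{m_f}+\frac{M_f^2}{m_f\ell}\right\},\qquad\theta:=\sqrt{\frac K{K+1}}<1.\tag{11}$$

**Theorem 2:** *Suppose that Assumptions 1–4 hold, $c>0$ and $\Lambda^0\in\mathcal S$, and let $U^*$ be the optimal pair. For any thresholds $\tau_k\ge0$ and all $k\ge1$,*

$$\max\Big\{\sqrt{2c}\,\|X^k-X^*\|_F,\ \|U^k-U^*\|_{\mathcal H}\Big\}\le\theta^k\|U^0-U^*\|_{\mathcal H}+\sqrt{8cr}\sum_{j=1}^k\theta^{k-j}\tau_j.\tag{12}$$

*If $\tau_k=\alpha\rho^k$ with $\alpha>0$ and $\rho\in(0,1)$, the convergence is linear: the right-hand side is $O(\nu^k)$ for every $\nu>\max\{\theta,\rho\}$.*

*Proof:* See Appendix B. ■

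This contains [1, Theorem 2]. The step-size condition [1, (16)] is not needed, although Liu et al. already observe that its free constants can be chosen to admit arbitrarily large $c$.

*Remark 1:* The shorter proof loses nothing in the rate. For the squared error, Appendix B of [1] obtains the factor $(1+\varepsilon_2)/2$, where $\varepsilon_2=\max\{(1+\delta)^{-1},\rho^2\}$ and $\delta>0$ satisfies [1, (58)]. The squared singular values in that condition are $2q/c$ and $2\ell/c$ in our notation, so it implies

$$\frac1\delta\ge\frac{2q}\ell\qquad\text{and}\qquad\frac2\delta\ge\frac q{m_f}+\frac{M_f^2}{m_f\ell}.$$

Since $c\,d_{\max}$ is a diagonal entry of $Q$, we have $q\ge c\,d_{\max}$, and hence $K\le2/\delta$. It follows that

$$\theta^2\le\frac2{2+\delta}<\frac{2+\delta}{2+2\delta}\le\frac{1+\varepsilon_2}2.$$

Also $\rho^2\le\varepsilon_2<(1+\varepsilon_2)/2$. Thus $\max\{\theta,\rho\}^2$ is strictly smaller than the factor in [1].

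*Remark 2:* Up to a factor of two, the energy of [1], [2] is (10) with $Q$ in place of $Q+L$. The added term $\|X\|_L^2$ is free, because the ordinary expansion of the dual error already produces it at the new iterate. This is visible in Step 1 of Appendix A.

## IV. Conclusion

Under Assumptions 1–3, a step of decentralized ADMM does not increase the distance to any optimal pair in the norm (10). Under Assumption 4, it shrinks that distance by the factor $\theta$. Censoring moves the outcome of the step by at most $\sqrt{8cr}\,\tau_k$, and both theorems of [1] follow from these facts and the exact decrease in (13). Since only (6) is used, the theorems also hold for any other transmission rule whose shared records $\hat x_i^k$ satisfy (6).

## Appendix A
## Proof of Theorem 1

*Proof:*

*Step 1: One uncensored step.* Let $U=(X,\Lambda)\in\mathcal H$ and $T(U)=(X^+,\Lambda^+)$, with $G$ as in (7). Let $U^*$ be any optimal pair. We claim that

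$$\|U-U^*\|_{\mathcal H}^2-\|T(U)-U^*\|_{\mathcal H}^2=\|X\|_L^2+\|X-X^+\|_Q^2+2\gamma,\tag{13}$$

where $\gamma:=\langle G+\Lambda^*,X^+-X^*\rangle$. Note that $\gamma\ge0$, because $G$ and $-\Lambda^*$ are subgradients of $f$ at $X^+$ and $X^*$.

Put $B:=X^+-X^*$ and $\Gamma:=\Lambda^+-\Lambda^*\in\mathcal S$. Since $LX^*=0$, we have $\Lambda-\Lambda^*=\Gamma-LB$. The three parts of $\|U-U^*\|_{\mathcal H}^2$ are therefore

$$\begin{aligned}
\|X-X^*\|_L^2&=\|X\|_L^2,\\
\|X-X^*\|_Q^2&=\|B\|_Q^2+2\langle Q(X-X^+),B\rangle+\|X-X^+\|_Q^2,\\
\|\Lambda-\Lambda^*\|_{L^\dagger}^2&=\|\Gamma\|_{L^\dagger}^2-2\langle\Gamma,B\rangle+\|B\|_L^2.
\end{aligned}$$

Add these three lines. The terms $\|B\|_Q^2+\|B\|_L^2+\|\Gamma\|_{L^\dagger}^2$ make up $\|T(U)-U^*\|_{\mathcal H}^2$. The cross terms add up to $2\gamma$, since (7) gives $Q(X-X^+)-\Gamma=G+\Lambda^*$. This proves (13).

*Step 2: Censoring.* By (8), (6) and $\sum_i d_{ii}=2r$,

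$$\|U^k-V^k\|_{\mathcal H}^2=\|E^k\|_{Q+L}^2+\|E^k\|_L^2\le2\|E^k\|_{Q+L}^2\le8cr\,\tau_k^2.$$

Write $\epsilon_k:=\sqrt{8cr}\,\tau_k$, $a_k:=\|U^k-U^*\|_{\mathcal H}$ and $b_k:=\|V^k-U^*\|_{\mathcal H}$. The triangle inequality and (13) give

$$a_k-\epsilon_k\le b_k\le a_{k-1}.\tag{14}$$

*Step 3: Passing to the limit.* By (14), the non-negative sequence $a_k+\sum_{j>k}\epsilon_j$ is non-increasing. So $a_k$ converges, and by (14) again $b_k$ has the same limit. Hence $a_{k-1}^2-b_k^2\to0$. Applying (13) and (7) at $U=U^{k-1}$, with subgradient $G^k\in\partial f(X^k)$, we obtain

$$L\hat X^{k-1}\to0\qquad\text{and}\qquad G^k+\tilde\Lambda^k=Q(\hat X^{k-1}-X^k)\to0.\tag{15}$$

Since $a_k$ is bounded, a subsequence of $U^k$ converges to some $\bar U=(\bar X,\bar\Lambda)\in\mathcal H$. Along this subsequence $V^k=(X^k,\tilde\Lambda^k)$ also tends to $\bar U$, because $\epsilon_k\to0$. By (15), $L\bar X=0$, and $G^k\to-\bar\Lambda$ along the subsequence. Taking limits in

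$$f(Y)\ge f(X^k)+\langle G^k,Y-X^k\rangle\qquad\text{for each }Y\in\mathbb R^{n\times p}$$

shows that $-\bar\Lambda\in\partial f(\bar X)$. Thus $\bar U$ is an optimal pair.

The optimal pair $U^*$ was arbitrary, so we may take $U^*=\bar U$. Then $a_k$ converges and has a subsequence tending to zero, so $a_k\to0$. Therefore $(\hat X^k,\Lambda^k)\to\bar U$, and $X^k=\hat X^k-E^k\to\bar X$. ■

## Appendix B
## Proof of Theorem 2

*Proof:* We keep the notation of Steps 1 and 2 of Appendix A. Those steps did not use summability of the thresholds.

*Step 1: The uncensored step contracts.* Now $G+\Lambda^*=\nabla f(X^+)-\nabla f(X^*)$, so Assumption 4 gives

$$\|B\|_F^2\le\frac\gamma{m_f},\qquad\|G+\Lambda^*\|_F^2\le\frac{M_f^2}{m_f}\,\gamma.$$

By (7), $\Gamma=Q(X-X^+)-(G+\Lambda^*)$, and hence

$$\|\Gamma\|_F^2\le2q\|X-X^+\|_Q^2+\frac{2M_f^2}{m_f}\,\gamma.$$

Using these bounds, then (11) and (13),

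$$\begin{aligned}
\|T(U)-U^*\|_{\mathcal H}^2&\le2c\,d_{\max}\|B\|_F^2+\frac1\ell\|\Gamma\|_F^2\\
&\le K\big(\|X-X^+\|_Q^2+2\gamma\big)\\
&\le K\big(\|U-U^*\|_{\mathcal H}^2-\|T(U)-U^*\|_{\mathcal H}^2\big).
\end{aligned}$$

Rearranging gives $\|T(U)-U^*\|_{\mathcal H}\le\theta\|U-U^*\|_{\mathcal H}$.

*Step 2: Censoring.* Taking $U=U^{k-1}$ gives $b_k\le\theta a_{k-1}$. By (14), both $a_k$ and $b_k$ are then at most $\theta a_{k-1}+\epsilon_k$. By induction, both are at most

$$\theta^ka_0+\sum_{j=1}^k\theta^{k-j}\epsilon_j.$$

Since $d_{ii}\ge1$, we have $\sqrt{2c}\,\|X^k-X^*\|_F\le b_k$, and (12) follows. For $\tau_k=\alpha\rho^k$, the sum in (12) is at most $\alpha k\max\{\theta,\rho\}^k$, which gives the linear rate. ■
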